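# Square-root Regret for Average-reward Continuous State MDPs in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online control of an unknown average-reward MDP on $[0,1]^d$ with $A$ actions, whose transition density is bounded and Lipschitz in the present state. Learning the value function of such an MDP has a rate that deteriorates with $d$. We show that competing with a given class $\Pi$ of policies does not. If these policies mix and have stationary densities bounded below, a nearest neighbor algorithm has regret $\widetilde O\big(\sqrt{A^{\lceil d/2\rceil}\,T\log|\Pi|}\big)$ along one trajectory of length $T$. It needs no simulator and no model of the value function, and $\Pi$ need not contain an optimal policy. The same bound holds for the cumulative suboptimality of the policies played, and for that criterion we prove a lower bound that matches up to factors of $\log T$. For regret in collected reward, we prove that every learner must pay a factor $A^{\Omega(d)}$.

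## 1 INTRODUCTION

Average-reward Markov Decision Processes (MDPs) with continuous states are usually solved by approximating the relative value function. Sharma, Jafarnia-Jahromi and Jain [25] do this for an unknown Lipschitz transition density, using a simulator, density estimation and nearest neighbors. Their guarantee for accuracy $\epsilon$ needs about $\epsilon^{-2d}$ sampled states, and they point out its poor scaling with the dimension. Some such loss is inherent in learning a Lipschitz value function [24]. In the online problem, the regret exponents of [16, 18] tend to one as $d$ grows. Even in a contextual bandit, regret $T^{(d+1)/(d+2)}$ against all policies is unavoidable [19].

Often, however, one knows the form of a good policy without knowing the dynamics. The machine replacement example of [25] is solved by a threshold rule. For contextual bandits, such knowledge removes the dimension altogether: regret against a class $\Pi$ is $O(\sqrt{AT\log|\Pi|})$ [4]. For MDPs, treating each policy as an arm costs $\sqrt{|\Pi|T}$ [5], and discretizing the class gives an exponent that depends on its dimension [13]. Regret of order $\sqrt T$ is known when the transition model is revealed [1] or has linear structure [28]. Episodic sample bounds in terms of $\log|\Pi|$ are known under low rank [23] or combinatorial conditions on $\Pi$ [11]. Planning results such as [6, 22] require the density or a simulator. None of these gives the contextual bandit guarantee for unknown non-parametric dynamics.

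There are two obstacles. First, data from a few policies must evaluate all the others at the parametric rate. Truncated importance sampling is too slow [10]. Doubly robust methods [12, 14, 15] need nuisance estimates more accurate than Lipschitz continuity provides in high dimension. Second, the learner cannot randomize freely, because alternating between good policies can be bad. Exploring first and committing later leads to $T^{2/3}$ even with a parametric-rate estimator.

We play deterministic policies for long stretches, and evaluate other policies by stitching together pieces of the data, as in [8]. A signed combination of stitching patterns cancels the bias to order $\lceil d/2\rceil$, in the spirit of higher-order debiasing [20, 26]. The new device is to choose neighbors by what their policies *would do later on the stitched path*. This makes the cancellation exact without randomized actions. Pooling all compatible policies resembles multiple importance sampling [27], and the outer loop follows policy elimination [7]. Our lower bound uses random-sign perturbations as in [21] and information percolation [2, 17].

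Our main result is regret $\widetilde O(\sqrt{A^{\lceil d/2\rceil}T\log|\Pi|})$ in every dimension. Thus the MDP can be controlled as well as a contextual bandit whose arms are sequences of $\lceil d/2\rceil$ actions. Conversely, we show that such a bandit can be hidden in a Lipschitz MDP. To our knowledge, both results are new.

Section 2 sets up the model and the estimator. Section 3 states the algorithm and the theorems, which are proved in Sections 4 and 5.

## 2 PRELIMINARIES

### 2.1 Model and regret

Let $\mathcal X=[0,1]^d$ with the maximum norm, and write $|E|$ for the Lebesgue measure of $E\subset\mathcal X$. The action set $\mathcal A$ has $A\ge2$ elements. The reward $r:\mathcal X\times\mathcal A\to[0,1]$ is measurable and, as in [25], known. The transition density $p(y|x,a)$ is unknown.

We are given a finite class $\Pi$ of measurable policies $\pi:\mathcal X\to\mathcal A$. Let $P_\pi$ be the transition kernel of $\pi$, and let $r_\pi(x)=r(x,\pi(x))$.

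**Assumption 2.1.** *There are known constants $B,L\ge1$ and a known integer $\tau\ge1$ such that:*

*(a) $p(y|x,a)\le B$ and $|p(y|x,a)-p(y|x',a)|\le L\|x-x'\|$ for all $x,x',y,a$.*

*(b) Each $\pi\in\Pi$ has an invariant law $\mu_\pi$, and $\sup_{x,E}|P_\pi^t(x,E)-\mu_\pi(E)|\le2^{-\lfloor t/\tau\rfloor}$ for all $t$.*

*(c) Each $\mu_\pi$ has density at least $1/B$.*

Compared with [25], we ask for uniform bounds in (a) and (c), but our mixing condition is weaker. The density need not be continuous in the next state, and the policies can be arbitrarily irregular.

The average reward of $\pi$ is $J^\pi=\int r_\pi\,d\mu_\pi$. Put $J_\Pi=\max_{\pi\in\Pi}J^\pi$. A learner controls one trajectory $X_0,A_0,X_1,\dots$ from an arbitrary initial state. Define

$$\mathrm{Reg}_T=\mathbb E\sum_{t<T}\big(J_\Pi-r(X_t,A_t)\big),\qquad \mathrm{Gap}_T=\mathbb E\sum_{t<T}\big(J_\Pi-J^{\pi_t}\big).$$

The second criterion applies to learners that follow some $\pi_t\in\Pi$ at each time. Throughout, $C$ denotes constants that depend only on $d,B,L,\tau$.

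### 2.2 Nearest neighbors with look-ahead

Fix $T\ge2$ and an integer $n\ge1$, and set

$$\ell=\lceil d/2\rceil,\qquad N=\ell+\tau\lceil3\log_2T\rceil,\qquad K=A^\ell n,\qquad \theta=8BN/n .$$

A *trial* follows one policy for $N+\ell$ steps. We discard the first $N$ steps and record the remaining states. Trial $i$ has policy $\pi^i$ and recorded states $X_0^i,\dots,X_\ell^i$, and we call $X_0^i$ its *start*. Given a list of $K$ policies, a *batch* consists of $n$ trials of each entry. A *data set* consists of $N+1$ batches, numbered $0,\dots,N$.

Let $\pi$ be the policy to be evaluated. A *window* is a tuple $w=(x,y_1,\dots,y_j)$ of at most $\ell$ states. Trial $i$ *matches* $w$ if

$$\pi^i(X_0^i)=\pi(x)\qquad\text{and}\qquad\pi^i(y_u)=\pi(y_u)\quad\text{for }1\le u\le j.$$

The trial need not have visited the states $y_u$. In particular, matching depends only on its policy and its start.

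Let $I_s(w)$ be the $N$ matching trials of batch $s$ whose starts are nearest to $x$, with ties broken by index. Let $\rho_s(w)$ be the largest of these $N$ distances. If fewer than $N$ trials match, put $I_s(w)=\emptyset$ and $\rho_s(w)=\infty$. Removing states from the end of a window can only decrease $\rho_s$.

### 2.3 Stitched paths

For a path $x=(x_0,\dots,x_{N+1})$ and $0\le s\le N$, define

$$w_s=(x_s,\dots,x_{\min(s+\ell-1,N)}),\qquad \chi_s=\mathbb 1\{\rho_s(w_s)^d\le\theta\},\qquad\chi=\prod_{s=0}^N\chi_s .$$

Let $R\subset\{1,\dots,N\}$ have fewer than $\ell$ elements, and put $S=\{0,\dots,N\}\setminus R$. A stitched path moves to a new trial at the steps in $S$ and stays with its current trial at the steps in $R$.

Precisely, for $s\in S$ let $s^+$ be the next element of $S\cup\{N+1\}$, so that $s^+-s\le\ell$. A point $x_0$ and one trial $i_s$ from each batch $s\in S$ determine a path by

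$$x_{s+j}=X_j^{i_s},\qquad1\le j\le s^+-s .$$

For $f:\mathcal X\to[0,1]$, define

$$\widehat V_R(f)=\int_{\mathcal X}\ \sum_{(i_s)_{s\in S}}\chi\, f(x_{N+1})\prod_{s\in S}\frac{\mathbb 1\{i_s\in I_s(w_s)\}}{N}\ dx_0 .$$

We combine these with signed weights:

$$\widehat V(f)=\sum_{|R|<\ell}c_R\widehat V_R(f),\qquad c_R=\sum_{\substack{R\subset U\subset\{1,\dots,N\}\\|U|<\ell}}(-1)^{|U\setminus R|}.$$

Note that $\sum_R|c_R|\le\sum_{|U|<\ell}2^{|U|}\le CN^{\ell-1}$. The estimate $\widehat J^\pi$ is $\widehat V(r_\pi)/\widehat V(1)$, clipped to $[0,1]$. It is zero if the denominator vanishes.

### 2.4 Greedy lists

Policies act on tuples of states coordinatewise. For a dyadic cube $Q$, actions $\mathbf a\in\mathcal A^\ell$ and states $y\in\mathcal X^{\ell-1}$, let

$$\sigma_\pi(Q,\mathbf a,y)=|\{x\in Q:\pi(x,y)=\mathbf a\}| .$$

Let $\mathcal D$ be the family of dyadic cubes with $2^{-d}\theta/K\le|Q|\le\theta$. Assign to a list of policies the potential

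$$\Phi(\pi_1,\dots,\pi_j)=\sum_{Q\in\mathcal D}|Q|\sum_{\mathbf a}\int\min\Big\{2\theta,\ \sum_{i\le j}\sigma_{\pi_i}(Q,\mathbf a,y)\Big\}\,dy .$$

When $\ell=1$ there is no integral over $y$. The *greedy list* for $\Pi'\subset\Pi$ is built by appending, $K$ times, a member of $\Pi'$ that increases $\Phi$ the most. Repetitions are allowed. The construction does not involve $p$.

## 3 ALGORITHM AND THE MAIN RESULT

Look-Ahead Neighbor Elimination (LANE) plays only policies that are still candidates, and uses their data to evaluate all the candidates. Let $\varepsilon_n=C_0N^{d+1}/n$, where $C_0$ is the constant of Lemma 4.4.

---

**Algorithm 1** LANE

Input: class $\Pi$; horizon $T$. Set $\Pi'=\Pi$ and $G=\lceil8\log(|\Pi|T^2)\rceil$.

For $n=1,2,4,\dots$, until $T$ steps have been taken:

1. Compute the greedy list of $K=A^\ell n$ policies for $\Pi'$.
2. Follow each entry in turn for $G(N+1)n$ consecutive trials. Divide the trials into $G$ data sets.
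3. For each $\pi\in\Pi'$, take the median of its $G$ estimates $\widehat J^\pi$.
4. Remove from $\Pi'$ every policy whose median is more than $2\varepsilon_n$ below the largest.

---

**Theorem 3.1.** *Under Assumption 2.1, for every $T\ge2$, LANE satisfies*

$$\max\{\mathrm{Reg}_T,\mathrm{Gap}_T\}\le C(\log T)^{d+2}\sqrt{A^{\lceil d/2\rceil}\,T\log(|\Pi|T)} .$$

Returning $\pi_t$ at a uniformly random time therefore gives expected suboptimality $\epsilon$ after $\widetilde O(A^{\lceil d/2\rceil}\epsilon^{-2}\log|\Pi|)$ steps. This is optimal up to logarithmic factors.

**Theorem 3.2.** *There are $c,C'>0$, depending only on $d$, with the following property. Let $M\ge(12A^\ell)^4$ and $T\ge(A\log M)^{C'}$. Each statement below holds for some reward and some class $\Pi$ of at most $M$ policies, in the worst case over MDPs satisfying Assumption 2.1 with $B=2$ and $L=\tau=1$.*

*(a) Every learner that outputs $\widehat\pi\in\Pi$ after $T$ steps, however it acts, has*

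$$\mathbb E[J_\Pi-J^{\widehat\pi}]\ge c\sqrt{A^{\lceil d/2\rceil}\log M/T}.$$

*Consequently, every learner that follows policies in $\Pi$ has $\mathrm{Gap}_T\ge c\sqrt{A^{\lceil d/2\rceil}\,T\log M}$.*

*(b) Every learner has $\mathrm{Reg}_T\ge c\sqrt{A^{\lceil d/3\rceil}\,T\log M}$.*

The upper bound extends to infinite classes, with $J_\Pi$ defined as a supremum. The proof is in the appendix.

**Corollary 3.3.** *Let $A=2$, and let $\Pi$ satisfy Assumption 2.1 and have VC dimension $V\ge1$. Then LANE, run on a suitable finite subclass, has $\mathrm{Reg}_T\le C(\log T)^{d+3}\sqrt{VT}$.*

For example, suppose the halfspace rules satisfy Assumption 2.1 and one of them is optimal. Then the regret against the optimal average reward is $\widetilde O(\sqrt T)$ in every dimension.

## 4 ANALYSIS: PROOF OF THEOREM 3.1

We bound the distance to the neighbors, then the bias, and then the variance. Until the final step, fix $\pi\in\Pi'$ and one data set collected from the greedy list, with $K\le T$. Suppose that its trials are independent and that $X_0^i\sim\mu_{\pi^i}$. We remove this idealization at the end.

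In Lemmas 4.1–4.3 we also assume $n\ge8BN(LN)^d$, which is equivalent to

$$L\theta^{1/d}\le1/N. \tag{1}$$

Write $\mathbb E_0$ and $\mathrm{Var}_0$ for the mean and variance conditional on all the starts.

**Distance to the neighbors.** Every error will be expressed through

$$D_s=\int_{\mathcal X^\ell}\min\{\rho_s(w)^d,\theta\}\,dw .$$

**Lemma 4.1.** *For every $s$, $\ \mathbb ED_s\le CN^2/n^2$.*

*Proof.* The family $\mathcal D$ contains at most $2+\log_2K\le CN$ sizes of cubes, so $\Phi\le C\theta A^\ell N$. By concavity, the gain from appending $\pi$ does not increase as the list grows. Each greedy step gains at least as much as $\pi$ would. Hence appending $\pi$ to the final list gains at most $\Phi/K\le C\theta N/n$.

For $w=(x,y)$, call a dyadic cube $Q\ni x$ *thin* if $\sum_{i\le K}\sigma_{\pi_i}(Q,\pi(w),y)<\theta$. On $\mathcal D$ we have $\sigma_\pi\le|Q|\le\theta$, so appending $\pi$ does not reach the cap $2\theta$ on a thin cube. The gain is therefore at least

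$$\int\sum_{Q\in\mathcal D\text{ thin for }w}|Q|\ dw .$$

Let $v(w)$ be the volume of the smallest dyadic cube containing $x$ that is not thin, or $\infty$ if there is none. Then $v(w)\ge\theta/K$. Consider the largest dyadic cube containing $x$ whose volume is less than $\min\{v(w),\theta\}$. It is thin and has volume at least $2^{-d}\min\{v(w),\theta\}$, so it belongs to $\mathcal D$. It follows that

$$\int\min\{v(w),\theta\}\,dw\le C\theta N/n .$$

If $Q$ is not thin, the number of matching trials of batch $s$ that start in $Q$ is a sum of independent indicators. By Assumption 2.1(c), its mean is at least $n\theta/B=8N$. Chernoff's bound gives $\mathbb P(\rho_s(w)^d>v(w))\le e^{-N}\le1/n$. Thus $\mathbb ED_s\le C\theta N/n$, which is the claim. □

**Error due to stitching.** For a path $x$, put

$$p_s=p(x_{s+1}|x_s,\pi(x_s)),\qquad\bar p_s=\frac1N\sum_{i\in I_s(w_s)}p(x_{s+1}|X_0^i,\pi(x_s)).$$

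When $\chi_s=1$, Assumption 2.1(a) and (1) give

$$|\bar p_s-p_s|\le L\rho_s(w_s)\le1/N. \tag{2}$$

The function $\bar p_s$ depends on later states, so it need not be a transition density. We dominate it by $p_s^+=p_s+1/N$, which is at most $2B$ and has mass $1+1/N$.

Suppose each $k_u$ is one of $1,p_u,p_u^+$. For any nondecreasing $F\ge0$,

$$\int F(\rho_s(w_s))\prod_{u=0}^Nk_u\ dx\le C\int_{\mathcal X^\ell}F(\rho_s(w))\,dw. \tag{3}$$

To see this, bound by $2B$ the at most $\ell$ factors that generate the states of $w_s$. Integrating out the other states costs at most $(1+1/N)^{N+1}\le4$. If $w_s$ has fewer than $\ell$ states, extend it and use monotonicity.

We compare the estimator with

$$\nu(f)=\int\chi_0\,\bar p_0\prod_{s=1}^Np_s\ f(x_{N+1})\,dx,$$

which follows the true dynamics apart from a distortion at the beginning.

**Lemma 4.2.** *For $0\le f\le1$,*

$$|\mathbb E_0\widehat V(f)-\nu(f)|\le C\sum_{s=1}^N\big(N^{\ell-1}\sqrt{D_s}+D_s/\theta\big).$$

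*Proof.* Given the starts, the segment supplied by trial $i$ at step $s$ has density

$$p(x_{s+1}|X_0^i,\pi^i(X_0^i))\prod_{s<u<s^+}p(x_{u+1}|x_u,\pi^i(x_u)).$$

All states $x_u$ with $s<u<s^+$ belong to $w_s$. On the event $i\in I_s(w_s)$, the actions in this expression are therefore $\pi(x_s)$ and $\pi(x_u)$. The batches are independent, so summing over the indices gives

$$\mathbb E_0\widehat V_R(f)=\int\chi f(x_{N+1})\prod_{s\in S}\bar p_s\prod_{s\in R}p_s\ dx .$$

Neither $\bar p_s$ nor $\chi$ depends on $R$. This is the purpose of the look-ahead.

Now expand, with $U$ and $U^c$ subsets of $\{1,\dots,N\}$:

$$\prod_{s=1}^Np_s=\sum_U\ \prod_{s\in U}(p_s-\bar p_s)\prod_{s\in U^c}\bar p_s. \tag{4}$$

By the definition of $c_R$, the terms with $|U|<\ell$ add up to $\sum_Rc_R\prod_{s\in R}p_s\prod_{s\in R^c}\bar p_s$. Multiply (4) by $\chi\bar p_0f(x_{N+1})$ and integrate. These terms then give exactly $\mathbb E_0\widehat V(f)$.

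If $|U|=j\ge\ell$ and $\chi=1$, then (2) and $\ell\ge d/2$ imply

$$\prod_{s\in U}|p_s-\bar p_s|\le L^\ell N^{\ell-j}\sum_{s\in U}\min\{\rho_s(w_s)^d,\theta\}^{1/2}.$$

By (3) and Jensen's inequality, this term contributes at most $CN^{\ell-j}\sum_{s\in U}\sqrt{D_s}$. Each $s$ lies in at most $N^{j-1}/(j-1)!$ sets of size $j$. The total over $j\ge\ell$ is thus at most $CN^{\ell-1}\sum_s\sqrt{D_s}$.

Finally, the integral of the left side of (4) differs from $\nu(f)$ only in having $\chi$ in place of $\chi_0$. We have $1-\chi_s\le\min\{\rho_s(w_s)^d,\theta\}/\theta$, so (3) bounds the difference by $C\sum_sD_s/\theta$. □

**Error due to sampling.** Two stitched paths are dependent only if they share a trial.

**Lemma 4.3.** *For $0\le f\le1$ and every $R$, $\ \mathrm{Var}_0\,\widehat V_R(f)\le\frac CN\sum_{s=0}^ND_s$.*

*Proof.* Expand the variance over pairs of index tuples $(i_s)$ and $(i'_s)$, with paths $x$ and $x'$. Let $U=\{s\in S:i_s=i_s'\}$. Pairs with $U=\emptyset$ have covariance zero. All terms are nonnegative, so the variance is at most $\sum_{U\ne\emptyset}M_U$, where $M_U$ sums the expected products of the two weights over the pairs with this $U$.

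Fix $U$ and let $t=\min U$. Write $M_U$ as an integral over the two paths, which coincide on the segments indexed by $U$. The steps in $R$ contribute true transition densities. Summing over the indices at $s\in S$ gives the following bounds.

- If $s\notin U$, the factor is at most $p_s^+(x)\,p_s^+(x')$.
- If $s\in U$ and $s>t$, it is at most $p_s^+(x)/N$.
- If $s=t$, it is at most $(B/N)\,\mathbb 1\{\|x_t-x_t'\|\le\rho_t(w_t)+\rho_t(w_t')\}$, because the two windows must have a common neighbor. Both radii are at most $\theta^{1/d}$.

Normalizing all the factors $p^+$ costs at most $(1+1/N)^{2N+2}\le16$. It leaves a probability law on pairs of paths. Under this law the paths are independent up to time $t$ and then jump to a common uniform state. Every state has conditional density at most $2B$ given the past of both paths. In particular, $x_t'$ is independent of $w_t$, and $w_t$ has density at most $(2B)^\ell$. Hence

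$$\mathbb P\big(\|x_t-x_t'\|\le2\rho_t(w_t),\ \rho_t(w_t)^d\le\theta\big)\le CD_t .$$

The same holds with $w_t'$ in place of $w_t$. The event in the third case implies one of these two events, so $M_U\le CN^{-|U|}D_t$. The sum of $N^{-|U|}$ over sets with minimum $t$ is at most $N^{-1}(1+1/N)^N\le e/N$. □

**Error of one estimate.**

**Lemma 4.4.** *There is $C_0\ge1$, depending only on $d,B,L,\tau$, such that for every $n$ with $K\le T$,*

$$\mathbb P\big(|\widehat J^\pi-J^\pi|>C_0N^{d+1}/n\big)\le1/4 .$$

*Proof.* If (1) fails, the claim is trivial for $C_0\ge8BL^d$. Otherwise, (2) and (3) give

$$1-1/N-C_1D_0/\theta\le\nu(1)\le2$$

for a constant $C_1$. The factor $\chi_0\bar p_0$ depends only on $x_0,\dots,x_\ell$. Assumption 2.1(b) therefore gives $|\nu(r_\pi)-J^\pi\nu(1)|\le2T^{-3}$.

Let

$$\eta=|\widehat V(r_\pi)-\nu(r_\pi)|+|\widehat V(1)-\nu(1)|+C_1D_0/\theta .$$

Lemmas 4.1–4.3 and the bound on $\sum_R|c_R|$ yield $\mathbb E\eta\le CN^{\ell+1}/n$.

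If $\eta\le1/4$, then $\widehat V(1)\ge1/2$ because $N\ge4$, and so $|\widehat J^\pi-J^\pi|\le2\eta+4T^{-3}$. If $\eta>1/4$, the error is at most $1\le4\eta$. Since $\ell\le d$ and $n\le T$, Markov's inequality completes the proof. □

**Proof of Theorem 3.1.** Condition on the history before a phase that is completed within $T$ steps. Given the past, each start is within $T^{-3}$ of its stationary law in total variation. The trials of the phase can thus be coupled to the idealized ones, except with probability $T^{-2}$.

By Lemma 4.4 and Hoeffding's inequality, an idealized median errs by more than $\varepsilon_n$ with probability at most $e^{-G/8}\le1/(|\Pi|T^2)$. So, outside an event of probability $2/T$, all medians in all completed phases are accurate. The exceptional event contributes at most $2$ to $\mathrm{Gap}_T$.

When the medians are accurate, a best policy is never removed. The survivors of phase $n$ are then within $4\varepsilon_n$ of $J_\Pi$. Every policy played in phase $n$ is therefore within $8\varepsilon_n$ of $J_\Pi$; for $n=1$ this is trivial.

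Phase $n$ lasts $\Gamma n^2$ steps, where $\Gamma=A^\ell G(N+1)(N+\ell)$. Let $n^*$ be the last phase begun. If $n^*=1$, both criteria are at most $T\le\sqrt{\Gamma T}$. Otherwise $n^*\le2\sqrt{T/\Gamma}$, and

$$\mathrm{Gap}_T\le2+\sum_{n=1,2,4,\dots,n^*}8\varepsilon_n\Gamma n^2\le2+32C_0N^{d+1}\sqrt{\Gamma T}.$$

The trajectory consists of at most $2A^\ell n^*\le4\sqrt{\Gamma T}$ stretches of deterministic length, each under one policy. By Assumption 2.1(b), the expected reward of a stretch falls short of its stationary value by at most $\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=2\tau$. Hence $\mathrm{Reg}_T\le\mathrm{Gap}_T+8\tau\sqrt{\Gamma T}$. Substituting $\Gamma$ and $N\le C\log T$ proves the theorem. □

## 5 LOWER BOUNDS: PROOF OF THEOREM 3.2

We hide a contextual bandit with $A^m$ arms in the dynamics. For part (a), take $m=\ell$ and $\zeta=1/d$. For part (b), take $m=\lceil d/3\rceil$ and $\zeta=1/2+1/d$. In both cases,

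$$(m-1)(1+\zeta)<d/2. \tag{5}$$

Put

$$W=A^m,\qquad k=64W^2,\qquad H=\lceil64mW^2k\log M\rceil,\qquad\gamma=\sqrt{\frac{W\log M}{200\,T}} .$$

In this section, constants depend only on $d$. We write $o(1)$ for a quantity bounded by $(A\log M)^CT^{-c}$. Such a quantity is as small as desired when $C'$ is large.

**The policies.** Cut $\mathcal X$ along the first coordinate into equal slabs $S_0,\dots,S_m$. Cut each of the first $m$ slabs in the same way into $H$ equal *regions*. A *context* $u\in\{1,\dots,H\}^m$ selects one region from each of these slabs. Our policies are constant on each region and on $S_m$, so $\pi(u)\in\mathcal A^m$ is well defined. The next lemma is proved in the appendix.

**Lemma 5.1.** *There are policies $\pi_1,\dots,\pi_M$ such that, for uniform $u$ and every set $\mathcal L$ of $k$ indices,*

$$\mathbb E_u\max_{\mathbf a}\frac{\#\{i\in\mathcal L:\pi_i(u)=\mathbf a\}}{k}\le\frac5{4W}.$$

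Let $\Omega$ be the set of *words* $\omega=(u,\mathbf a)$, with letters $\omega_j=(u_j,a_j)$ for $0\le j<m$. Draw $\iota$ uniformly from $\{1,\dots,M\}$. Set $\Theta(u,\mathbf a)=1$ if $\mathbf a=\pi_\iota(u)$, and $\Theta(u,\mathbf a)=-1$ otherwise.

**The dynamics.** Choose $h$ with $h^d\asymp T^{-1-\zeta}$ and with $1/h$ a multiple of $(m+1)H$. The *cells* are the regions of $S_0$, the whole slab $S_m$, and the cubes of side $h$ that tile $S_1,\dots,S_{m-1}$. We call these cubes *hidden*.

On each cell, let $\varphi$ be the affine copy of $\sin(2\pi v_1)\prod_{i\ge2}\sin(\pi v_i)$, $v\in[0,1]^d$. It vanishes on the boundary of the cell and is odd under reflection of the cell's first coordinate. Let $\widetilde\varphi=|\varphi|$ on $S_0$ and $\widetilde\varphi=\varphi$ elsewhere.

Each cell carries a vector in $\{\pm1\}^\Omega$. This vector is all ones in $S_0$, equals $\Theta$ in $S_m$, and is independent and uniform in each hidden cell. Write $\xi_x$ for the vector of the cell containing $x$. For $x$ in region $u_j$ of $S_j$ and $y\in S_{j+1}$, define

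$$g_j=\frac1{|\Omega|}\sum_{\omega:\ \omega_j=(u_j,a)}\xi_x(\omega)\xi_y(\omega),\qquad p(y|x,a)=1+\delta_j\widetilde\varphi(x)\varphi(y)g_j .$$

For all other pairs $(x,y)$, put $p(y|x,a)=1$. The reward is $(1+\varphi\mathbb 1_{S_m})/2$, and $X_0$ is uniform.

Take $\delta_j=h/(4\pi d)$ for $j\ge1$. Choose $\delta_0$ so that $\Delta:=\prod_j\delta_j=\gamma|\Omega|^m$. By (5), $H\delta_0=o(1)$. Thus $p$ is a density with values in $[1/2,3/2]$, and it is 1-Lipschitz in $x$. Assumption 2.1 holds with the stated constants.

Fix one cell in each slab and $m$ actions, and let $\omega$ be the resulting word. Averaging over the hidden vectors gives

$$\mathbb E\prod_{j<m}g_j=|\Omega|^{-m}\Theta(\omega),\qquad\mathbb E\prod_{j\in F}g_j=0\quad\text{for }\emptyset\ne F\subsetneq\{0,\dots,m-1\}. \tag{6}$$

In the first product, each hidden cell forces the words in its two adjacent sums to be equal. The second product is linear in the vector of some hidden cell.

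**The average rewards.** Define

$$\psi(x_0,\dots,x_m)=\mathbb 1\{x_j\in S_j\text{ for all }j\}\,|\varphi(x_0)|\prod_{j=1}^m\varphi(x_j)^2,$$

and let $\bar\psi=\int\psi$, a positive constant. The stationary density of any of our policies equals one on $S_0$. Solve for it slab by slab, using that $\varphi$ integrates to zero on each cell. This gives

$$J^\pi=\tfrac12+\tfrac12\Delta\bar\psi\ \mathbb E_u\,\Xi(u,\pi(u)),$$

where $\Xi(\omega)$ is the average of $\prod_jg_j$ over all choices of hidden cells in the regions of $\omega$.

Given $\iota$, choices with no common hidden cell are independent, so $\Xi(\omega)$ has variance at most $CHh^d$. By (6), summing the deviations over all $\omega$,

$$\mathbb E\max_{\pi\in\Pi}\Big|J^\pi-\tfrac12-\tfrac12\gamma\bar\psi\,\mathbb E_u\Theta(u,\pi(u))\Big|=o(1)\,\gamma. \tag{7}$$

**What the learner sees.** Describe $X_t$ by two parts: the unordered pair $\bar X_t$ formed by $X_t$ and its reflection, and the sign $e_t$ of $\varphi(X_t)$. By oddness, the $\bar X_t$ are i.i.d. regardless of the actions, so we may draw them in advance.

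Call a transition from $S_j$ to $S_{j+1}$ an *edge*. Its outcome is $Y_t=e_{t+1}$ if $j=0$, and $Y_t=e_te_{t+1}$ otherwise. Given the cell vectors, this outcome has mean $\delta_j|\varphi(X_t)\varphi(X_{t+1})|g_j$. We draw one potential outcome for each edge and each action, independently given $\bar X$ and the cell vectors. The signs after all other transitions are fair coins.

A *run* is a sequence of $m$ consecutive edges from $S_0$ to $S_m$. It is *clean* if each of its hidden cells is visited only once in the whole trajectory. Clean runs use disjoint sets of hidden vectors. By (6), the outcomes of a clean run have likelihood

$$2^{-m}\Big(1+\gamma\psi'\,\Theta(\omega)\prod Y_t\Big),\qquad\psi'=\psi/|\varphi(x_m)|,$$

even when the actions are chosen adaptively. So its first $m-1$ outcomes are fair, and its final sign has mean $\gamma\psi'\Theta(\omega)$. A clean run is thus one round of a contextual bandit. Note that $\psi'^2\le\psi$.

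Let $Z$ consist of $\bar X$, the fair coins, and all potential outcomes of edges outside clean runs. The next lemma, proved in the appendix, shows that $Z$ says almost nothing about $\iota$.

**Lemma 5.2.** *The mutual information $I(\iota;Z)$ is $o(1)$.*

By Pinsker's inequality, making $Z$ independent of $\iota$ changes the joint law of $\iota$ and the observations by $o(1)$ in total variation. Call the resulting law $\mathbb Q$. Let $\mathbb Q_0$ be the same experiment with $\Theta\equiv-1$ in all clean runs.

**The hidden policy is hard to find.** Let $N_i$ be the sum of $\psi$ over the clean runs whose actions agree with $\pi_i$. Let $E_i$ be the event that $N_i>3\bar\psi T/(2W)$. In part (a), include in $E_i$ also the event that $\widehat\pi$ agrees with $\pi_i$ on more than three quarters of the contexts.

For a set $\mathcal L$ of $k$ indices,

$$\frac1k\sum_{i\in\mathcal L}N_i\le\sum_{\text{runs}}\psi\,\max_{\mathbf a}\frac{\#\{i\in\mathcal L:\pi_i(u)=\mathbf a\}}k .$$

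The right side depends only on $\bar X$, and by Lemma 5.1 its mean is at most $5\bar\psi T/(4W)$. Changing one $\bar X_t$ changes it by at most $m+1$. By McDiarmid's inequality, it is at most $3\bar\psi T/(2W)$ for every $\mathcal L$, except with probability $M^ke^{-cT/W^2}\le1/M$.

Outside that event, fewer than $k$ indices have $N_i>3\bar\psi T/(2W)$. Lemma 5.1 also shows that fewer than $k$ indices meet the condition on $\widehat\pi$. Under $\mathbb Q_0$ the index $\iota$ is independent of the observations, so

$$\mathbb Q_0(E_\iota)\le(2k+1)/M\le M^{-1/2}.$$

Modify $\mathbb Q$ so that clean runs use $\Theta\equiv-1$ once $N_\iota$ exceeds its threshold. This does not change the probability of $E_\iota$. Before that time, a clean run that agrees with $\pi_\iota$ contributes at most $8\gamma^2\psi$ to the relative entropy with respect to $\mathbb Q_0$. Other runs contribute nothing. The total is at most

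$$8\gamma^2\Big(\frac{3T}{2W}+1\Big)\le\frac{\log M}{10}.$$

The inequality $\mathbb Q(E)\le(\mathrm{KL}(\mathbb Q\|\mathbb Q_0)+\log2)/\log(1/\mathbb Q_0(E))$ now gives $\mathbb Q(E_\iota)\le1/3$. In the original experiment, therefore,

$$\mathbb P(E_\iota)\le1/2. \tag{8}$$

**Proof of Theorem 3.2.** For (a), on $E_\iota^c$ the output differs from $\pi_\iota$ on at least a quarter of the contexts. By (7) and (8),

$$\mathbb E[J_\Pi-J^{\widehat\pi}]\ge\gamma(\bar\psi/8-o(1)).$$

Taking $\widehat\pi=\pi_t$ at a uniform time gives the statement about $\mathrm{Gap}_T$.

For (b), trace each visit to $S_m$ back along its maximal chain of consecutive edges. There are three cases.

- If the chain is a clean run, the reward has conditional mean $\frac12+\frac12\gamma\psi\Theta(\omega)$.
- If the chain does not reach $S_0$ and each of its hidden cells is visited only once, then (6) shows that the mean is $\frac12$.
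- The remaining chains contain a hidden cell that is visited twice. Their expected number is at most $CT^2h^d=o(1)\sqrt T$.

Comparing with (7) at $\pi=\pi_\iota$, we obtain

$$\mathrm{Reg}_T\ge\gamma(\bar\psi T-\mathbb EN_\iota)-o(1)\,\gamma T .$$

We always have $N_\iota\le\sum_{\text{runs}}\psi$, and this sum is within $C\sqrt T$ of $\bar\psi T$ in $L^1$. On $E_\iota^c$ we have $N_\iota\le3\bar\psi T/4$. Hence (8) gives $\mathrm{Reg}_T\ge\gamma T(\bar\psi/8-o(1))$.

Both bounds hold on average over $\iota$ and the hidden vectors. Each therefore holds for some fixed MDP. □

## 6 CONCLUSIONS

Under Assumption 2.1, an unknown continuous state MDP can be controlled with $\widetilde O(\sqrt{T\log|\Pi|})$ regret against any policy class, in every dimension. For cumulative suboptimality, the minimax order is $\sqrt{A^{\lceil d/2\rceil}T\log|\Pi|}$ up to factors of $\log T$, in the range of Theorem 3.2. For collected reward, the optimal power of $A$ under the square root lies between $\lceil d/3\rceil$ and $\lceil d/2\rceil$, and we have not determined it.

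The results are statistical: LANE enumerates the class and evaluates integrals, and we make no claim of computational efficiency. It also remains open whether the lower bound on the stationary densities can be removed.

## APPENDIX

**Proof of Corollary 3.3.** By [9], a class of VC dimension $V$ has, under any probability measure, an $\epsilon$-net of size at most $e(V+1)(2e/\epsilon)^V$ for the probability of disagreement. Run LANE on such a net for Lebesgue measure, with $\epsilon=1/T$.

For $\pi,\pi'\in\Pi$, let $v=\sum_{t\ge0}(P_\pi^tr_\pi-J^\pi)$. Then $|v|\le2\tau$ and $J^\pi+v=r_\pi+P_\pi v$, so

$$J^{\pi'}-J^\pi=\int(r_{\pi'}+P_{\pi'}v-r_\pi-P_\pi v)\,d\mu_{\pi'} .$$

The integrand vanishes where the policies agree, and $\mu_{\pi'}$ has density at most $B$. Passing to the net therefore adds at most $(1+4\tau)B$ to the regret. Now apply Theorem 3.1. □

**Proof of Lemma 5.1.** Choose the action of every policy in every region independently and uniformly. For fixed $\mathcal L$ and $u$, each of the $W$ frequencies has mean $1/W$, and their variances sum to at most $1/k$. Their expected maximum is thus at most $1/W+k^{-1/2}=9/(8W)$.

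Resampling all actions in one of the $mH$ regions changes the average over $u$ by at most $1/H$. By McDiarmid's inequality, this average exceeds $5/(4W)$ with probability at most $\exp(-2H/(64mW^2))\le M^{-2k}$. There are at most $M^k$ sets $\mathcal L$, so some choice works for all of them. □

**Proof of Lemma 5.2.** We use the erasure comparison of [17]. It rests on the following inequality [3]. If $\iota\to b\to Y$ is a Markov chain, $b$ and $Y$ take values $\pm1$, and $\mathbb E[Y|b]=\epsilon b$, then $I(\iota;Y)\le\epsilon^2I(\iota;b)$.

Condition on $\bar X$. A potential outcome on an edge leaving $S_j$ is obtained by passing a sign $b$ of mean $g_j$ through such a channel, with $\epsilon\le\delta_j$. Apply the inequality conditionally on all the other observations. It shows that the information about $\iota$ can only increase if we instead reveal $b$ with probability $\delta_j^2$, and reveal nothing otherwise. Make this replacement for each potential outcome in $Z$ in turn. Call an edge *open* if any of its $A$ signs is revealed.

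Suppose no path of open edges, viewed as undirected edges between cells, joins $S_0$ to $S_m$. Multiply by $\Theta$ the vector of every cell in the component of $S_m$. This preserves the law of the hidden vectors and the value of $g_j$ on every open edge, and it turns $\Theta$ into the vector of ones. The revealed signs are therefore independent of $\iota$. Hence

$$I(\iota;Z)\le\log M\cdot\mathbb P(\text{an open path joins }S_0\text{ to }S_m).$$

A shortest such path has at least $m$ edges. Its first $m$ edges pass through $m-1$ distinct intermediate hidden cells, and only the first edge touches $S_0$. A given candidate sequence of this kind is open with probability at most $A^m\Delta^2$.

It remains to count candidates. There are at most $T$ choices of the first edge. At each intermediate cell, the path either leaves by the other transition at the same visit, or changes to a different visit. The first option offers at most one choice. The second offers at most $2T$ choices of a transition and an endpoint, each of which lies in the same hidden cell with probability at most $h^d$. The intermediate cells are distinct, so these coincidences involve disjoint pairs of times and are independent.

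The expected number of candidates that change visits is therefore at most

$$T\big[(1+2Th^d)^{m-1}-1\big]\le CT^2h^d .$$

A candidate that never changes visits is a run, and this run is not clean because its edges belong to $Z$. The expected number of such runs is also at most $CT^2h^d$. Consequently,

$$I(\iota;Z)\le C\log M\cdot A^m|\Omega|^{2m}(\gamma^2T)(Th^d)=o(1).\qquad\square$$
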